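# Learning with One End-User in Distribution Grids: Topology and Parameter Recovery under AC Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for learning a radial grid from its end-users require a meter at every leaf and degree at least three at every unobserved node. We show that neither is needed under the exact ac power flow equations with constant-power loads. Our data is the voltage magnitude of a single end-user as a function of its own complex load. For every grid, this function determines the nodes and line impedances on the path to the substation, including all loaded nodes of degree two. For almost every grid, it determines the entire topology and all impedances, as those of the smallest consistent grid. The unobserved loads are then determined up to an explicit finite group of reflections. Almost surely, $4n$ exact readings suffice for a grid with $n$ lines. These are identifiability results, and we also prove that recovery from one meter can require superpolynomial accuracy.

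## I. Introduction

Operators of distribution grids need the topology and line impedances of networks that are metered mostly at the customers. Park, Deka, Backhaus and Chertkov [1] showed that voltage magnitudes and injections at the leaves of a radial grid determine both, provided that all leaves are metered and all missing nodes have degree at least three. Otherwise their algorithm returns a reduced grid, with unmetered leaves deleted and lines in series merged.

The guarantees of [1] concern linearized power flow, and the non-linearity is handled as an error term. In the linear model, a single end-user learns only the total impedance of its path to the substation. However, the missing nodes of [1] are constant-power (PQ) loads, which are non-linear elements. We therefore ask: *under the exact equations, how many end-users must be metered to determine the grid?* The answer is one.

### A. Prior Work

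Learning from leaf measurements is developed in [1], [2]. Probing with meters only at the probed nodes also yields a reduced grid [3]. The methods of [4], [5] use exact phasor equations with unloaded missing nodes, for which the degree condition is necessary. See [6] for a survey and [7] for recent data requirements in fully metered grids. In [8], the ac equations are used to find unmetered loads on a known grid. To our knowledge, no earlier result recovers the topology of parts of a grid that contain no meter and are absent from all prior information.

Several of our ideas have precedents. Non-linearity aids identification in wave equations [9] and in networks on a given directed graph [10]. Fefferman [11] reconstructs a generic neural network from the complex singularities of its output, and our strategy is closest to his. The view of power flow solutions as branches of an algebraic curve, with the low-voltage branches tending to short circuits, appears in holomorphic embedding [12]. The passage to finitely many readings is a dimension count in the spirit of [13], and the accuracy bound uses Mandache's entropy argument [14].

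### B. Contribution

We first prove that the path from the meter to the substation can be peeled off one line at a time, with no genericity assumption. We then show that the subtrees hanging from this path are encoded in their short-circuit admittances, and give a recursive algorithm that decodes them. Table I summarizes the results.

**Table I: Learning radial grids from end-users**

| Result | Model | Meters | Conditions | Output |
|---|---|---|---|---|
| [1] | linear | all leaves | missing nodes of degree $\ge3$ | topology, impedances |
| Theorem 1 | ac | one leaf | missing nodes loaded or of degree $\ge3$ | path to the substation |
| Corollary 1 | ac | all leaves | as in Theorem 1 | topology, impedances, loads |
| Theorems 2, 3 | ac | one leaf | generic grid, smallest fit | topology, impedances, loads up to reflection |

The missing loads fluctuate in [1]. Here they are constant, except in Corollary 2.

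Section II sets up the model. Section III treats the path to the substation and Section IV the rest of the grid. Section V gives examples and Section VI concludes. The lemmas are proved in the Appendix.

## II. Radial Grids and AC Power Flows

**Radial Topology:** A grid is a tree with root $t$ (the substation) and $n$ other nodes. A node $b\ne t$ is joined to its parent $\pi(b)$ by a line of impedance $z_b=r_b+ix_b$ with $r_b>0$. It has a constant-power load $s_b\in\mathbb C$, and generation is allowed.

Let $\mathcal D_b$ be the subtree consisting of $b$ and its descendants, and let $\Lambda_b=\sum_{c\in\mathcal D_b}s_c$. Let $\mathcal P_b$ be the set of non-root nodes on the path from $t$ to $b$. The root has a fixed, unknown voltage. It has one child, since feeders that share only such a root do not interact.

One leaf $a$ is metered, and the other non-root nodes are *missing*. The path from $t$ to $a$ is the *trunk*, with nodes numbered $t=0,1,\dots,d=a$. The remaining nodes and lines are *side nodes* and *side lines*.

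**Power Flow Model:** Let $V_b$ be the voltage phasor, $w_b=|V_b|^2$ and $U_b=V_b/V_t$. The ac power flow equations are

$$U_b=1-\frac1{w_t}\sum_c Z_{bc}\frac{\bar s_c}{\bar U_c},\qquad Z_{bc}=\sum_{e\in\mathcal P_b\cap\mathcal P_c}z_e. \tag{1}$$

Here $Z$ is the inverse of the reduced Laplacian with weights $1/z_b$. The parameters are *admissible* if

$$4\zeta\sum_b|s_b|<w_t,\qquad \zeta=\max_b\sum_{e\in\mathcal P_b}|z_e|. \tag{2}$$

This condition and part a) below are variants of results in [15]. The lemma allows the root to have several children.

**Lemma 1.** *Assume (2).*

*a) Eq. (1) has exactly one solution with all $|U_b|>1/2$, called the operating solution. It extends holomorphically, with $|U_b-1|<1/2$, when $1/w_t,z,\bar z,s,\bar s$ are treated as independent complex variables, as long as (2) holds for $|w_t|$ and the larger modulus in each pair.*

*b) Its restriction to a node $u$ and the subtrees of some of the children of $u$ is the operating solution of that smaller tree, which is admissible for the root value $w_u$.*

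All grids are assumed admissible for some $s_a$. The admissible values of $s_a$ then form an open disc $\Delta$ centered at $0$. The **response** of the grid is the real-analytic function $f(s_a)=w_a$ on $\Delta$. Two responses are *the same* if they agree on a non-empty open set, and hence on the smaller disc.

Let $I_b$ be the current from $\pi(b)$ to $b$. Put $\ell_b=|I_b|^2$, $S_b=V_b\bar I_b$ and $T_b=V_{\pi(b)}\bar I_b$. These satisfy the DistFlow equations [16]:

$$\begin{gathered}S_b=s_b+\sum_{\pi(c)=b}T_c,\qquad T_b=S_b+z_b\ell_b,\qquad \ell_b=\frac{S_b\bar S_b}{w_b}=\frac{T_b\bar T_b}{w_{\pi(b)}},\\ w_{\pi(b)}=w_b+\bar z_bS_b+z_b\bar S_b+|z_b|^2\ell_b.\end{gathered}\tag{3}$$

The apparent admittances $h_b=\bar S_b/w_b$ and $g_b=\bar T_b/w_{\pi(b)}$ satisfy

$$\frac{U_b}{U_{\pi(b)}}=1-z_bg_b=\frac1{1+z_bh_b}. \tag{4}$$

**Side Grids:** A *side grid* is a rooted tree with constant loads at all nodes, including its root $u$. We treat $w=w_u$ as a variable. The *demand* of the side grid is the power that it draws in its operating solution:

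$$F(w)=s_u+\sum_{\pi(c)=u}T_c=s_u+\sum_{b\ne u}(s_b+z_b\ell_b),\qquad \ell_b=\frac{|\Lambda_b|^2}{w}+O(w^{-2}). \tag{5}$$

It is real-analytic on the half-line of admissible $w$ and tends to the total load as $w\to\infty$. The *lateral at $c$* is the side grid formed by $\mathcal D_c$, the line $z_c$ and an unloaded root. Its demand is $T_c$.

Deleting the trunk lines leaves a side grid at each node $1\le k<d$, possibly without lines. Let $F_k$ be its demand. Lemma 1 b) gives

$$S_k=T_{k+1}+F_k(w_k). \tag{6}$$

### A. Assumptions on the Grid

**Assumption 1.** Every missing node of degree one or two has a non-zero load.

This assumption is necessary. Unloaded missing leaves can be deleted, and the two lines at an unloaded node of degree two can be merged, without changing the response or violating (2).

**Assumption 2.** The complex impedances of the side lines are algebraically independent over $\mathbb Q$. The real and imaginary parts of the loads at side nodes are algebraically independent over the field generated by the resistances and reactances of the side lines.

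Assumption 2 holds with probability one when line lengths and loads have a joint density, for any fixed choice of the ratios $x_b/r_b$. It is not used in Section III.

## III. Trunk Learning with One End-User

**Theorem 1.** *Two grids that satisfy Assumption 1 have the same response if and only if they have the same $w_t$, the same trunk length $d$, the same impedances $z_1,\dots,z_d$ and the same demands $F_1,\dots,F_{d-1}$.*

In particular, a grid that is a path is determined, with all its loads, by the meter at its end.

The idea is to continue the response analytically to a state in which the node above the meter is short-circuited. The meter then sees the impedance of one line. We make this precise with valuations.

### A. Short Circuits through Valuations

All valuations $\nu$ are Krull valuations that are trivial on $\mathbb C$. An element $x$ is *bounded* if $\nu(x)\ge0$ and *large* if $\nu(x)<0$. For $c\in\mathbb C$, we write $x\to c$ if $\nu(x-c)>0$. A function and its conjugate are separate field elements, and $\nu$ need not treat them alike.

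We use the following standard facts [17].

- Valuations extend to every field extension.
- If $x_1,\dots,x_j$ are algebraically independent over a subfield $E$, some valuation trivial on $E$ makes them all large.
- If $x$ is transcendental over $E$, a valuation of $E$ extends to $E(x)$ by the Gauss rule $\nu(\sum e_ix^i)=\min_i\nu(e_i)$.
- An element that is bounded whenever $w$ is bounded is integral over $\mathbb C[w]$.

Let $\mathbb H=\{\operatorname{Re}>0\}$ and $\mathbb H_0=\mathbb H\cup\{0\}$. The set $\mathbb H$ is closed under sums and reciprocals. The next lemma describes the grid as seen looking away from the substation.

**Lemma 2.** *Let $b$ be a non-root node of a side grid, and let $w=w_{\pi(b)}$. For every valuation of a field containing the flow variables and their conjugates, the following hold.*

*a) If $w_b$ and $\ell_b$ are bounded, so are $w,T_b,\bar T_b$.*

*b) If $w_b$ is large, then $\nu(w)=\nu(w_b)$. Moreover $(h_b,\bar h_b)\to(Y,\bar Y)$ and $(g_b,\bar g_b)\to(Y',\bar Y')$, where $Y\in\mathbb H_0$ and $Y'=Y/(1+z_bY)\in\mathbb H_0$.*

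*c) If $w_b$ is bounded and $\ell_b$ is large, then $S_b,\bar S_b$ are bounded, $\nu(w)=\nu(S_b\bar S_b)-\nu(w_b)<0$, and $(g_b,\bar g_b)\to(1/z_b,1/\bar z_b)$.*

Summing over the children of the root of a side grid gives

$$\begin{aligned}w\text{ bounded}&\ \Rightarrow\ F,\bar F\text{ bounded},\\ w\text{ large}&\ \Rightarrow\ (\bar F/w,F/w)\to(Y,\bar Y)\text{ for some }Y\in\mathbb H_0.\end{aligned}\tag{7}$$

In particular, $F$ and $\bar F$ are integral over $\mathbb C[w]$.

Now we look toward the substation. Let $K$ be the field of fractions of the complex-valued real-analytic functions of $s_a$ on a disc in $\Delta$.

**Lemma 3.** *Let $1\le k\le d$. If a valuation of $K$ makes one of $w_k,S_k,\bar S_k,\ell_k$ large, then for some $\mu\in\mathbb H_0$,*

$$h_k\to-\frac1{z_k+\mu}\qquad\text{or}\qquad\bar h_k\to-\frac1{\bar z_k+\bar\mu}.$$

**Lemma 4.** *Let $1\le k\le d$ and let Assumption 1 hold.*

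*a) The function $w_k$ is non-constant, and $S_k$ and $\bar S_k$ are each transcendental over $\mathbb C(w_k)$.*

*b) Some valuation of $K$ makes $\ell_k$ large and has both $h_k\to-1/z_k$ and $\bar h_k\to-1/\bar z_k$.*

### B. Proof of Theorem 1

Suppose that the responses are the same. We mark the second grid by primes and use one field $K$ for both grids. At the meter, $(w_d,S_d)=(w'_{d'},S'_{d'})$. Assume inductively that $(w_k,S_k)=(w'_j,S'_j)$ with $k,j\ge1$. Then $h_k=h'_j$ and $\ell_k=\ell'_j$.

*The line.* Take the valuation of Lemma 4 b) for the first grid and apply Lemma 3 to the second. Either alternative gives $z_k-z'_j\in\mathbb H_0$. By symmetry $z'_j-z_k\in\mathbb H_0$, so $z_k=z'_j$. By (3),

$$(w_{k-1},T_k)=(w'_{j-1},T'_j)=:(w,T).$$

By Lemma 4 a), $w$ is constant exactly when $k=1$, and also exactly when $j=1$. In that case $w_t=w'_t$ and the induction ends.

*The node.* Otherwise let $F=F_{k-1}(w)$ and $F'=F'_{j-1}(w)$. The field $E=\mathbb C(w,F,\bar F,F',\bar F')$ is algebraic over $\mathbb C(w)$. By (6) and Lemma 4 a), $\bar T$ is transcendental over $E$. Choose a valuation trivial on $E$ that makes $\bar T$ large.

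Then $\bar S_{k-1}$ and $h_{k-1}$ are large, so Lemma 3 forces $\bar h_{k-1}=(T+F)/w$ to tend to a constant. The same holds for $(T+F')/w$. Hence $(F-F')/w\to c$ for some $c\in\mathbb C$. Since the valuation is trivial on $E$, we get $F-F'=cw$.

This identity holds on the interval of values of $w$, and by analyticity for all large $w$. Demands are bounded at infinity, so $c=0$. Thus $F_{k-1}=F'_{j-1}$ and $S_{k-1}=S'_{j-1}$, which continues the induction.

*The converse.* For large $w_t$, attach the operating solutions of the side grids of the second grid to the trunk voltages of the first. By (6), this solves the equations of the second grid, and all $U_b$ are close to $1$. So the responses agree for large $w_t$. By analyticity they agree for every $w_t$ admissible for both grids. ∎

**Learning with all end-users:** With the meter placement of [1], Theorem 1 removes the degree condition with no exceptional parameters.

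**Corollary 1.** *Suppose that all leaves are metered and Assumption 1 holds. The leaf voltage magnitudes, as functions of the leaf loads on a non-empty admissible open set, determine the topology, the impedances and the missing loads.*

*Proof.* Choose a leaf $a$ and fix the other leaf loads at non-zero values. Theorem 1 gives the path to $a$, its impedances, and the total load $F_k(\infty)$ of each side grid. Changing the load of another leaf $a'$ changes $F_k(\infty)$ only at the last common node $k$ of the paths to $a$ and $a'$. Doing this for all pairs of leaves determines the tree and every $\Lambda_b$, and hence the loads. ∎

## IV. Topology and Impedance Learning with One End-User

It remains to recover a side grid from its demand. The loads have one ambiguity, which we describe first.

Suppose that all lines of the lateral at a side node $c$ have the same ratio $x_b/r_b$, as is the case when $c$ is a leaf. The *reflection at $c$* replaces $s_b$ by $z_c\bar s_b/\bar z_c$ for all $b\in\mathcal D_c$, and adjusts $s_{\pi(c)}$ to preserve the total load.

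By (1), the reflection conjugates the ratios $V_b/V_{\pi(c)}$ in the lateral. It therefore preserves every $\ell_b$ and, by (5), every $F_k$. It maps $\Lambda_b$ to $z_b\bar\Lambda_b/\bar z_b$ for $b\in\mathcal D_c$ and fixes all other $\Lambda_b$. So reflections are commuting involutions and generate a finite group. The grids in the orbit of a grid are its *mirror images*.

**Theorem 2.** *Let $\mathcal G$ satisfy Assumptions 1 and 2, and let $\mathcal G'$ be any grid with the same response. Then $\mathcal G'$ has at least as many nodes as $\mathcal G$. If the numbers are equal, then $\mathcal G'$ is a mirror image of $\mathcal G$, up to relabeling of missing nodes. In particular, it has the same topology, line impedances and substation voltage. Conversely, every admissible mirror image has the same response.*

### A. Branches and Slopes

Consider a side grid with $m$ lines. By Lemma 1, the functions $U_b,\bar U_b$ are power series in $1/w$ with constant term $1$. Let $L$ be the field that they generate over $\mathbb C(w)$. It contains all flow variables. It is a finite extension of $\mathbb C(w)$, by (4) and the integrality of $T_b,\bar T_b$ over $\mathbb C[w_{\pi(b)}]$. We write $L_c$ for the field of the lateral at $c$.

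A *branch* is a $\mathbb C(w)$-embedding $\sigma$ of $L$ into the algebraically closed field of Puiseux series in $1/w$. The number of branches is the *degree* $[L:\mathbb C(w)]$. The *slope* of $\sigma$ is the limit of $\sigma(\bar F)/w$ at infinity. By (7), it exists and lies in $\mathbb H_0$.

Equivalently, the slopes are the values of $\bar F/w$ at the poles of $w$ on the compact Riemann surface of $L$. On that surface, a non-constant $x\in L$ has $[L:\mathbb C(x)]$ zeros and equally many poles, counted with multiplicity [18].

**Lemma 5.** *The inclusion is the only branch of slope $0$. Hence $L=\mathbb C(w,\bar F)$, and the demand determines the degree, the branches and their slopes.*

Define sets of short-circuit admittances recursively by

$$\mathcal Y=\sum_{\pi(c)=u}\mathcal Y_c,\qquad \mathcal Y_c=\Big\{\frac1{z_c}\Big\}\cup\Big\{\frac{Y}{1+z_cY}:Y\in\mathcal Y(\mathcal D_c)\Big\}. \tag{8}$$

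The sum is a sum of sets and equals $\{0\}$ if the root $u$ has no children. The set $\mathcal Y(\mathcal D_c)$ is the set $\mathcal Y$ of the side grid $\mathcal D_c$. Thus $\mathcal Y$ lists the admittances seen from $u$ when the loads are removed and some of the other nodes are grounded.

Call a side grid *full* if its degree is $2^m$.

**Lemma 6.** *Every side grid has degree at most $2^m$. If it is full, then the following hold, where $c$ ranges over the children of the root.*

*a) The laterals and the side grids $\mathcal D_c$ are full. Restriction is a bijection from branches of $L$ to tuples of branches of the $L_c$.*

*b) The set of slopes is $\mathcal Y$, and that of the lateral at $c$ is $\mathcal Y_c$.*

*c) On the surface of $L_c$, a pole of $w$ of order $e$ is a zero of $w_c$ of order $e$ if its slope is $1/z_c$, and a pole of $w_c$ of order $e$ otherwise. The function $w_c$ has no other zeros or poles.*

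**Lemma 7.** *A side grid whose lines and non-root loads satisfy Assumption 2 is full.*

### B. Recursive Splitting Algorithm

The recursive grouping used in [1] builds a tree from the leaves upward, using additive distances. The following algorithm works from the root downward, using the additivity of parallel admittances.

> **Algorithm 1: Recursive Splitting, $\mathtt{RS}(\mathcal Y,u)$**
>
> 1. Let $\mathcal A$ be the set of non-zero elements of $\mathcal Y$ that are not sums of two non-zero elements of $\mathcal Y$.
> 2. Partition $\mathcal A$ so that $y,y'$ share a class exactly when $y+y'\notin\mathcal Y$.
> 3. For each class $C$:
>    - Let $z$ be the element of $\{1/y:y\in C\}$ with the least real part.
>    - Attach a new child $c$ to $u$ by a line of impedance $z$.
>    - Call $\mathtt{RS}\big(\{0\}\cup\{y/(1-zy):y\in C,\ y\ne1/z\},\,c\big)$.

**Lemma 8.** *If the impedances of a side grid are algebraically independent over $\mathbb Q$, then the elements of the sets $\mathcal Y_c\setminus\{0\}$, taken over all children $c$ of the root, are jointly linearly independent over $\mathbb Q$. Moreover, Algorithm 1 recovers the tree and its impedances from $\mathcal Y$.*

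**Lemma 9.** *Let two full side grids have the same tree, impedances and demand, and let the first satisfy Assumption 2. Then the second is a mirror image of the first.*

### C. Proof of Theorem 2

If $\mathcal G'$ violates Assumption 1, it can be replaced by a strictly smaller grid that satisfies it and has the same response. So it suffices to treat grids $\mathcal G'$ that satisfy Assumption 1.

By Theorem 1, the two grids have the same $w_t$, trunk and demands. Let their side grids at node $k$ have $m_k$ and $m'_k$ lines. By Lemmas 5 and 7, both have degree $2^{m_k}$. Lemma 6 gives $m'_k\ge m_k$, which proves the first claim.

If the numbers of nodes agree, then $m'_k=m_k$ for all $k$, so both side grids at $k$ are full. Lemmas 5 and 6 give $\mathcal Y'=\mathcal Y$. By Lemma 8 and (8), their impedances satisfy

$$\mathbb Q(z)\subseteq\mathbb Q(\mathcal Y)=\mathbb Q(\mathcal Y')\subseteq\mathbb Q(z').$$

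The first field has transcendence degree $m_k$, so the $m_k$ impedances $z'$ are also algebraically independent. Algorithm 1 therefore returns both trees, with their impedances, from the same input. Hence they coincide, and Lemma 9 identifies the loads.

The converse follows from Theorem 1, since reflections preserve the demands $F_k$ and the converse part of that proof does not use Assumption 1. ∎

**Learning with fluctuating missing loads:** We now let the missing loads be random. They may be correlated with each other. Inequalities between complex vectors refer to all real and imaginary parts.

**Corollary 2.** *Let all $x_b\ge0$. Let the vector of missing loads be independent of $s_a$, with a support that lies in $\{0\le s\le s^{\max}\}$ and contains $s^{\max}$. Let $\mathcal G^{\max}$ be the grid with loads $s^{\max}$. Suppose that the support of $s_a$ has non-empty interior and consists of values $s_a\ge0$ admissible for $\mathcal G^{\max}$. Then the law of $(s_a,w_a)$ determines the response of $\mathcal G^{\max}$, to which Theorems 1 and 2 apply under their assumptions.*

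*Proof.* Fix $s_a\ge0$ and missing loads $0\le s\le s^{\max}$. The linear equations in (3) express $S_b$ and $w_b$ through $\ell$ and the loads. For $\ell\ge0$, the map $\ell\mapsto(|S_b|^2/w_b)_b$ is non-decreasing in $\ell$ and in the loads as long as all $w_b>0$.

Its iterates from $0$ therefore increase and stay below the operating value of $\ell$ in $\mathcal G^{\max}$. Their limit solves (3) with $w_b\ge w_b^{\max}>w_t/4$. By (4) it defines phasors solving (1), so it is the operating solution.

Hence $w_a$ is least at $s^{\max}$. By independence and continuity, the response of $\mathcal G^{\max}$ is the lower envelope of the support of $(s_a,w_a)$. ∎

### D. Sample Complexity and Accuracy

We return to constant missing loads. A *reading* is a pair $(s_a,f(s_a))$. A grid with $n$ lines has $N=4n-1$ real parameters: the impedances, the missing loads and $w_t$.

**Theorem 3.** *Fix a tree with $n$ lines. Draw its parameters and $4n$ admissible values of $s_a$ from a joint density. With probability one, every grid with at most $n$ lines that reproduces the $4n$ readings is a mirror image of the true grid. The first $4n-2$ readings are reproduced by a continuum of parameter vectors.*

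*Proof.* Let $\xi\in\mathbb R^N$ be the parameters, $u_1,\dots,u_{N+1}\in\mathbb R^2$ the metered loads, and $y_j=f(\xi,u_j)$. Almost surely, the coordinates of $\xi$ and of the $u_j$ are algebraically independent over $\mathbb Q$. Assumptions 1 and 2 then hold.

The function $f$ is analytic, and it is semialgebraic over $\mathbb Q$ by quantifier elimination [19]. A semialgebraic set over a field $E\subset\mathbb R$ is described by the signs of finitely many non-zero polynomials over $E$. This gives the following fact.

(∗) *If such a set contains a point whose coordinates are algebraically independent over $E$, it contains a neighborhood of that point.*

Applied to singletons, (∗) shows that values of $f$ are algebraic over its arguments.

Let $\rho$ be the dimension of the span of $\{\nabla_\xi f(\xi,u):u\in\Delta\}$. By (∗), this dimension is constant near $\xi$. Choose $\rho$ readings with independent gradients. Near $\xi$, their level set is a manifold of dimension $N-\rho$. All the gradients are normal to it, so the whole response is locally constant along it. Theorem 2 allows only finitely many parameter vectors with this response. Hence $\rho=N$.

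The determinant of $N$ such gradients is thus a non-zero analytic function on $\Delta^N$. By (∗) over $\mathbb Q(\xi)$, it does not vanish at $(u_1,\dots,u_N)$. So $\xi\mapsto y=(y_1,\dots,y_N)$ is a local diffeomorphism, which proves the last claim.

Put $E=\mathbb Q(u_1,\dots,u_N)$. By (∗), a polynomial relation over $E$ among $y_1,\dots,y_N$ would persist for all nearby $\xi$, which is impossible. So $E(y)$ has transcendence degree $N$ over $E$.

Now let another grid, with response $f'$ and at most $N$ parameters $\xi'$, reproduce the readings. Since $y$ is algebraic over $E(\xi')$, the field $E(\xi',y)$ has transcendence degree at most $N$ over $E$. Hence $\xi'$ is algebraic over $E(y)$, and so over $E(\xi)$.

The coordinates of $u_{N+1}$ are therefore algebraically independent over $\mathbb Q(\xi,\xi')$. By (∗), the equality $f=f'$ at $u_{N+1}$ holds on a neighborhood of that point. Theorem 2 completes the proof. ∎

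The readings in Theorem 3 are exact. The next result shows that the polynomial noisy sample bound of [1] has no general analogue for one meter.

**Theorem 4.** *Fix $z\in\mathbb H$ with $|z|=1$. Consider the $2^n$ path grids with $w_t=1$, missing loads $1/(32n)$ and impedances in $\{z/n,2z/n\}$. Their responses are distinct, but two of them differ by at most $Ce^{-cn^{1/3}}$ on $|s_a|\le1/32$, where $c,C>0$ are absolute constants.*

*Proof.* Distinctness follows from Theorem 1. By Lemma 1, each response extends holomorphically in $(s_a,\bar s_a)$ to the closed bidisc of radius $1/16$, with modulus at most $9/4$. So

$$f=\sum_{j,k}c_{jk}(16s_a)^j(16\bar s_a)^k,\qquad |c_{jk}|\le9/4.$$

On $|s_a|\le1/32$, the terms with $j+k\ge D$ sum to $O(D2^{-D})$. Rounding the remaining coefficients to accuracy $2^{-D}$ has $2^{O(D^3)}$ outcomes. If $D$ is a small multiple of $n^{1/3}$, two grids share an outcome. Their responses differ by $O(D2^{-D})$. ∎

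## V. Examples

**Recursive splitting:** Let a side grid have two laterals. The first is a single line $z_1$. The second is a line $z_2$ that forks into lines $z_3$ and $z_4$. Under Assumption 2, the demand has $16$ branches and $10$ slopes, namely

$$\Big\{0,\frac1{z_1}\Big\}+\Big\{0,\ \frac1{z_2},\ \frac1{z_2+z_3},\ \frac1{z_2+z_4},\ \frac1{z_2+z_3z_4/(z_3+z_4)}\Big\}.$$

Algorithm 1 finds classes of sizes one and four, and reads off $z_1$ and $z_2$. The recursive call for the second class receives $\{0,1/z_3\}+\{0,1/z_4\}$ and returns the fork. None of these four lines affects the slope of the linearized response.

**Identical laterals:** Replace a lateral by two copies, each with doubled impedances and halved loads. By (1), the voltages are unchanged, and so is the total demand. For light loads, both grids are admissible and have the same response. Taking the smaller grid as the true one shows that Theorem 2 needs the restriction on the number of nodes. Taking the larger one shows that Assumption 2 cannot simply be omitted.

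## VI. Conclusion and Future Work

Under ac power flow with constant-power loads, one end-user determines its path to the substation in every radial grid satisfying Assumption 1. In almost every radial grid, it determines the topology and all impedances of the smallest consistent grid, which are the true ones. Loaded nodes of degree two and unmetered leaves are thus lost only through linearization.

We do not give an efficient or noise-tolerant estimator, and Theorem 4 limits what one meter can achieve in large grids. It would be useful to know how the required accuracy falls as meters are added. Shunt admittances, three-phase lines and loopy grids are also open.

## Appendix

### A. Proof of Lemma 1

a) Let $M=\sum_b|s_b|$ and $\lambda=\zeta M/|w_t|<1/4$. Treat (1) and its conjugate as a fixed-point equation for independent vectors $(U,\bar U)$. On the polydisc of radius $1/2$ around the all-ones vector, this map has Lipschitz constant $4\lambda$ in the maximum norm. Its image lies within $2\lambda$ of the center.

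So its iterates converge to a unique fixed point. The convergence is locally uniform in the parameters, which gives holomorphy. For conjugate parameters the two vectors stay conjugate. Finally, by (1), any solution with all $|U_b|>1/2$ lies in the polydisc.

b) Normalize $V_t=1$. Every line current has modulus at most $2M$. Let $\zeta_1=\sum_{e\in\mathcal P_u}|z_e|$, and let $\zeta_2\le\zeta-\zeta_1$ be the value of $\zeta$ for the smaller tree. Then

$$|V_u|\ge1-2\zeta_1M>\tfrac12+2\zeta_2M.$$

The arithmetic-geometric mean inequality gives $w_u>4\zeta_2M$, which is admissibility. For $b$ in the smaller tree, $|V_b-V_u|\le2\zeta_2M<|V_u|/2$. So $|V_b/V_u|>1/2$. ∎

### B. Proof of Lemma 2

We use induction from the leaves, so (7) is available for $\mathcal D_b$, whose demand is $S_b$.

If $w_b$ is large, (7) gives $(h_b,\bar h_b)\to(Y,\bar Y)$ with $Y\in\mathbb H_0$. Either $Y=0$ or $1/Y+z_b\in\mathbb H$. So $1+z_bY\ne0$ and $Y'\in\mathbb H_0$. By (4),

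$$g_b=\frac{h_b}{1+z_bh_b},\qquad w=w_b(1+z_bh_b)(1+\bar z_b\bar h_b),$$

which proves b).

If $w_b$ is bounded, (7) shows that $S_b,\bar S_b$ are bounded. If $\ell_b$ is bounded too, (3) gives a). If $\ell_b$ is large, (3) gives $(w,T_b,\bar T_b)/\ell_b\to(|z_b|^2,z_b,\bar z_b)$, which proves c). ∎

### C. Proof of Lemma 3

We use induction on $k$. By (3), the vector

$$(w_{k-1},T_k,\bar T_k,\ell_k)=w_{k-1}\,(1,\bar g_k,g_k,g_k\bar g_k)$$

is the image of $(w_k,S_k,\bar S_k,\ell_k)$ under an invertible constant linear map. So it has a large entry. By (4), $1/h_k=1/g_k-z_k$.

If $w_{k-1}$ is bounded, as it is for $k=1$, then $g_k$ or $\bar g_k$ is large. The claim follows with $\mu=0$.

If $w_{k-1}$ is large, the induction hypothesis gives $h_{k-1}\to-Y$ or $\bar h_{k-1}\to-\bar Y$ for some $Y\in\mathbb H$. In the first case, (6) and (7) give

$$g_k=h_{k-1}-\bar F_{k-1}/w_{k-1}\to-(Y+Y')$$

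with $Y'\in\mathbb H_0$. The claim follows with $\mu=1/(Y+Y')$. The second case is symmetric. ∎

### D. Proof of Lemma 4

a) By (3), $\mathbb C(w_k,S_k,\bar S_k)=\mathbb C(w_{k-1},T_k,\bar T_k)$. By (6) and the integrality of demands, these fields have the same algebraic closure in $K$ for all $k$. For $k=d$ the field contains the independent functions $s_a,\bar s_a$. For $k=1$ it is $\mathbb C(T_1,\bar T_1)$. So each has transcendence degree two, and $T_1,\bar T_1$ are algebraically independent.

If $w_k$ were constant, $S_k$ and $\bar S_k$ would be independent. Some valuation would make both large, and with them $h_k$ and $\bar h_k$. This contradicts Lemma 3.

If one of $S_k,\bar S_k$ were algebraic over $\mathbb C(w_k)$, conjugating the relation would show that the other is too, since $w_k$ is real. This contradicts transcendence degree two.

b) By (4), it suffices to make $g_k,\bar g_k,\ell_k$ large. For $k=1$, make $T_1$ and $\bar T_1$ large.

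For $k\ge2$, put $w=w_{k-1}$, $S=S_{k-1}$, $h=h_{k-1}$ and $F=F_{k-1}(w)$. The demand $F_{k-1}$ is not identically zero. Indeed, if its side grid has no lines, it equals $s_{k-1}\ne0$. Otherwise the side grid has a loaded leaf, so $\sum r_b\ell_b$ is positive and tends to zero at infinity, and (5) is non-constant.

Since $F_{k-1}$ is analytic and bounded at infinity, and $w$ is non-constant, the element $y=\bar F/w$ is non-constant. Choose a valuation of $E=\mathbb C(w,F,\bar F)$ that makes $y$ large. By (7), $w$ is not large. So $F,\bar F$ are bounded, and $w\to0$.

By a), $S$ is transcendental over $E$. Extend the valuation to $E(S)$ by the Gauss rule, and then to $K$. Now $\nu(S)=0$ and $\nu(T_k)=\nu(S-F)=0$. Hence $\bar h=S/w$ and $\bar g_k=T_k/w$ are large.

If $h$ were large, then $\ell_{k-1}=Sh$, $h$ and $\bar h$ would all be large, contradicting Lemma 3. So $h$ is bounded. Therefore $g_k=h-y$ and $\ell_k=T_kg_k$ are large. ∎

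### E. Proof of Lemma 5

The inclusion has slope $0$ by (5). Let $\sigma$ have slope $0$, and apply Lemma 2 to the valuation that it induces.

The limits of the $g_c$ at the children of the root lie in $\mathbb H_0$ and sum to $0$, so they all vanish. Each child is therefore in case b) with $Y=0$. Repeating this down the tree gives $g_b,\bar g_b\to0$ for all $b$. By (4), all $\sigma U_b$ and $\sigma\bar U_b$ tend to $1$.

Both solutions satisfy (1), so

$$U_b-\sigma U_b=\frac1w\sum_cZ_{bc}\bar s_c\,\frac{\bar U_c-\sigma\bar U_c}{\bar U_c\,\sigma\bar U_c},$$

and similarly for the barred variables. If some difference were non-zero, the least order in $1/w$ among the differences would exceed itself. So $\sigma$ is the inclusion.

A branch that fixes $\bar F$ has slope $0$. Hence $L$ has only one embedding over $\mathbb C(w,\bar F)$, and the two fields are equal. ∎

### F. Proof of Lemma 6

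We use induction on $m$. The case $m=0$ is trivial. The field $L$ is the compositum of the $L_c$, so a branch is determined by its restrictions, and

$$[L:\mathbb C(w)]\le\prod_c[L_c:\mathbb C(w)]. \tag{9}$$

Substituting the series $w_c=w+O(1)$ for the root variable embeds the field of the side grid $\mathcal D_c$ into $L_c$, by Lemma 1 b). The embedding is onto, because (4) expresses $U_c,\bar U_c$ and $w$ through $w_c,h_c,\bar h_c$. So on the surface of $L_c$, the function $w_c$ has $\delta$ zeros and $\delta$ poles, where $\delta$ is the degree of $\mathcal D_c$.

By Lemma 2, each pole of $w_c$ is a pole of $w$ of the same order. Every other pole of $w$ is a zero of $w_c$ of at least the same order. Hence

$$[L_c:\mathbb C(w)]\le2\delta, \tag{10}$$

with equality exactly when $S_c\bar S_c$ vanishes at no zero of $w_c$.

Eqs. (9) and (10) give the bound $2^m$. For a full side grid all these inequalities are equalities, which proves a).

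In that case every zero of $w_c$ is a pole of $w$ of the same order, with slope $1/z_c$. At the poles of $w_c$, the slopes are $Y/(1+z_cY)\ne1/z_c$, where $Y$ runs through the slopes of $\mathcal D_c$. This proves c) and, by induction, that the lateral has slope set $\mathcal Y_c$. The slope of a branch of $L$ is the sum of the slopes of its restrictions, so a) gives b). ∎

### G. Proof of Lemma 7

By induction, it suffices to prove equality in (9) and (10).

Let $E$ be the field generated over $\mathbb Q$ by the impedances, the non-root loads and their conjugates. By (1), the series $U_b,\bar U_b$ have coefficients in $E$. Expand the coefficients of a polynomial relation over $\mathbb C$ among $w$ and these series in a basis of $\mathbb C$ over $E$. This shows that the relation is a linear combination of relations over $E$.

*Equality in (9).* Choose a branch of each $L_c$. Together, the images of the $U_b,\bar U_b$ form a solution $(U',\bar U')$ of (1) and its conjugate, since $Z$ is block diagonal with one block for each lateral.

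As $Z$ is invertible, these equations express the $2m$ numbers $s_b,\bar s_b$ as fixed polynomials over $E_0=\mathbb Q(w,z,\bar z)$ in the $2m$ entries of any solution. These numbers are algebraically independent over $E_0$. Hence so are the entries of any solution.

Therefore $(U,\bar U)\mapsto(U',\bar U')$ defines a field isomorphism over $E_0$, and it fixes the loads. It preserves all relations over $E[w]$, and hence all relations over $\mathbb C[w]$. So it defines a branch of $L$ with the chosen restrictions.

*Equality in (10).* The side grid $\mathcal D_c$ has demand $s_c+G$. The series $G,\bar G$ have coefficients in the field $E_c$ generated by the impedances, the loads strictly below $c$, and their conjugates.

By (7), $G$ and $\bar G$ satisfy monic equations over $\mathbb C[w_c]$. Applying an $E_c$-linear map $\mathbb C\to E_c$ that fixes $1$ gives monic equations over $E_c[w_c]$. So the values of $G,\bar G$ at the zeros of $w_c$ are algebraic over $E_c$. Since $s_c$ and $\bar s_c$ are transcendental over $E_c$, neither $S_c$ nor $\bar S_c$ vanishes there. ∎

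### H. Proof of Lemma 8

Treat the impedances as indeterminates. The non-zero elements of $\mathcal Y_c$ are $1/(z_c+\mu)$, where $\mu=0$ or $\mu=1/Y$ with $0\ne Y\in\mathcal Y(\mathcal D_c)$. As functions of $z_c$ they have distinct poles, and the elements of the other sets do not involve $z_c$. This proves linear independence.

Each element of $\mathcal Y$ is thus, in a unique way, a sum of these elements with at most one from each $\mathcal Y_c$. So Step 1 finds exactly these elements, and Step 2 finds the sets $\mathcal Y_c\setminus\{0\}$.

Every non-zero $\mu$ lies in $\mathbb H$. So Step 3 selects $z=z_c$ and passes $\mathcal Y(\mathcal D_c)$ to the recursive call. Induction completes the proof. ∎

### I. Proof of Lemma 9

We use induction on $m$. For $m=0$, the demand is the root load. In general, Lemma 5 shows that the two side grids have the same field $L$. Fix a child $c$ of the root, and let $\Gamma$ be the set of branches with slope in $\mathcal Y_c$.

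*Step 1: $T'_c-T_c$ is constant.* Apply Lemmas 5, 6 and 8 to either grid. They show that $\Gamma$ consists of the branches that are the inclusion on all other laterals, and that $\Gamma$ restricts bijectively to the branches of the lateral at $c$. Hence

$$\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}\sigma F=F-T_c+\frac{\operatorname{Tr}_{L_c/\mathbb C(w)}T_c}{|\Gamma|},$$

and the same holds with $T'_c$ and $L'_c$. By integrality, the traces are polynomials in $w$. So $T'_c-T_c$ is a polynomial that is bounded at infinity. It equals the constant $\gamma=\Lambda'_c-\Lambda_c$.

*Step 2: $w'_c=w_c$.* By Step 1 and Lemma 5, $L'_c=L_c$, and the two laterals have the same slope at each pole of $w$. By Lemma 6 c), $w'_c/w_c$ has no zeros or poles, so it is constant. Both functions are $w+O(1)$, so the constant is $1$.

*Step 3: the value of $\gamma$.* For large real $w$, put $A=w-\bar z_cT_c$. By (4), $ww_c=|A|^2$. So Step 2 gives $|A-\bar z_c\gamma|=|A|$. Since $A=w+O(1)$, this forces $\bar z_c\gamma=i\beta$ with $\beta$ real, and then $\beta^2=2\beta\operatorname{Im}A$.

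Suppose that $\gamma\ne0$. Then $\operatorname{Im}A=\beta/2$ for all large $w$. By (5), the coefficients of $w^{-1}$ and $w^0$ in this identity give

$$\sum_{b\in\mathcal D_c}\operatorname{Im}(\bar z_cz_b)\,|\Lambda_b|^2=0,\qquad \Lambda'_c=\Lambda_c+\gamma=\frac{z_c\bar\Lambda_c}{\bar z_c}.$$

By Assumption 2, the numbers $|\Lambda_b|^2$ are algebraically independent over the field of the resistances and reactances. So every $\operatorname{Im}(\bar z_cz_b)$ vanishes, and the reflection at $c$ is defined. Applying it to the second grid preserves its demand and makes $\gamma=0$.

*Step 4: induction.* Now $T'_c=T_c$, so (3) gives $(w'_c,S'_c)=(w_c,S_c)$. The two full side grids $\mathcal D_c$ therefore have the same demand. By induction, they differ by reflections. After this is done for every child $c$, all non-root loads agree. The root loads then agree as well, since $F(\infty)$ is the total load. ∎
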